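# Divergence rate of the logarithmic penalty expansion for linear-quadratic problems with a nonnegative scalar control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the logarithmic penalty for a linear-quadratic optimal control problem with analytic data, a nonnegative scalar control and a nonvanishing input vector. When the junctions are transversal, the penalized state and adjoint state have, away from the junction times, an expansion in powers of $\varepsilon$ and $\varepsilon\log\varepsilon$. We determine whether this expansion converges.

The answer depends on the relative degree $r$ of the running state cost, that is, the number of differentiations after which the control appears in the weighted state. If $r=\infty$, the expansion converges. If $r$ is finite, its coefficients of degree $j$ are at most $(j!)^{1/r}$ times a geometric factor. For almost every choice of the initial state, the linear terminal cost and the control weight, this rate is attained along a subsequence on at least one side of each junction, so that the expansion diverges. When there is a single junction, the same holds for the expansion of the cost.

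**Key-words:** Optimal control, interior-point algorithms, central path, junction points, divergent series, relative degree.

## 1 Introduction

The central path of a strictly complementary linear or convex quadratic program extends analytically to the value $\varepsilon=0$ of the penalty parameter (see [9, 17]). Its Taylor series therefore converges, a fact which underlies high-order predictor and extrapolation steps.

For control problems, the convergence of interior penalty solutions is studied in [12, 19] and, for elliptic equations, in [5]. Strict complementarity now fails at every junction point, and analyticity is lost. A term $\varepsilon\log\varepsilon$ was found on an example in [2]. Alvarez, Bolte, Bonnans and Silva [1] computed the principal term of the expansion for linear-quadratic problems, and proved an $L^1$ error bound $O(\varepsilon|\log\varepsilon|)$ at transversal junctions.

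One may hope that this logarithm is the only obstruction, so that for analytic data the path is an analytic function of the two variables $\varepsilon$ and $\varepsilon\log\varepsilon$. Here we examine this question for a scalar control with nonvanishing input vector and transversal junctions. The answer is given by the relative degree $r$ of the running state cost. If this cost does not depend on the control ($r=\infty$), the path is analytic in the two variables. Otherwise the coefficients of degree $j$ grow at most like $(j!)^{1/r}$, up to a geometric factor (Theorem 9). This bound is sharp for *every* such system: for almost all values of the initial state, the linear terminal cost and the control weight, it is attained next to each junction (Theorem 11). In particular divergence already occurs for $\dot y=u$.

In suitable coordinates a junction is a passage near a manifold of resonant saddles. Power-logarithmic expansions of such passages are known from normal form theory; see [7], and [6] for minimum time problems. The form of our expansion is thus the expected one, and the contribution lies in the size of its coefficients. Divergent expansions for planar saddles were studied by Trifonov [18], and factorial upper bounds for one-frequency averaging are classical [13, 16]. These results give neither the exponent $1/r$ nor divergence within a prescribed finite dimensional family of control problems.

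To obtain the lower bound we let $\varepsilon$ turn around the origin in the complex plane. After scaling, the resulting monodromy depends only on $r$. For $r=1$ it can be computed. For $r\ge2$ we show that its averaged motion reaches a separatrix, and that the crossing produces an oscillation which a smaller growth rate would exclude. The dependence of a separatrix crossing on its phase is a known phenomenon (see [14]). The passage from one divergent series to almost all parameters follows an idea of Ilyashenko [11] and Pérez-Marco [15]. Polynomial interpolation of iterates is used as in [8].

Section 2 states the problem and collects some facts on formal series. Section 3 treats the model monodromy. The main results are proved in Section 4 and illustrated in Section 5. A local computation at the separatrix is postponed to the Appendix.

## 2 Problem statement and preliminary results

Consider the state equation, with $y(t)\in\mathbb R^n$ and $u(t)\in\mathbb R$,

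$$\dot y=A_ty+B_tu+\psi_t,\quad t\in[0,T];\qquad y(0)=x_0,$$

and the cost

$$J_0(u):=\int_0^T\Big(\tfrac\alpha2R_tu^2+\tfrac12y^\top C_ty+\varphi_t^\top y\Big)dt+\tfrac12y(T)^\top My(T)+\xi^\top y(T).$$

Let $u_0$ minimize $J_0$ over the nonnegative functions of $L^2(0,T)$. For $\varepsilon>0$, let $u_\varepsilon$ minimize $J_\varepsilon(u):=J_0(u)-\varepsilon\int_0^T\log u\,dt$.

**Standing assumption:** *The functions $A,B,C,R,\psi,\varphi$ are real analytic on $[0,T]$. The matrices $C_t$ and $M$ are symmetric positive semidefinite, and $R_t>0$, $B_t\neq0$ for all $t$.*

These data are fixed, while $\omega:=(x_0,\xi,\alpha)\in\mathbb R^{2n}\times(0,\infty)$ is a parameter. When $M$ is definite, a translation of the state removes $\xi$ and gives the setting of [1]. Rescaling the control, we take $R\equiv1$.

The optimality system for $z_\varepsilon=(y_\varepsilon,p_\varepsilon)$ consists of the state equation and

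$$-\dot p=A^\top p+Cy+\varphi,\qquad p(T)=My(T)+\xi,\qquad \alpha u-\varepsilon/u=q:=-B^\top p,\quad u>0. \tag{1}$$

For $\varepsilon=0$ the last relation becomes $\alpha u_0=\max(q_0,0)$. By convexity, a solution of this system is the minimizer. Note that $q_0$ is of class $C^1$.

**Transversality assumption:** *The zeros of $q_0$ are simple and differ from $0$ and $T$.*

Apart from the endpoints, this is condition (59) of [1]. Denote by $\Omega$ the open set of parameters for which it holds. The zeros of $q_0$ are the *junctions*, and the components of their complement in $[0,T]$ are the *arcs*.

Set $B^0:=B$ and $B^{i+1}:=AB^i-\dot B^i$. The *relative degree* is

$$r:=\inf\{i\ge1:\ CB^{i-1}\not\equiv0\}\in\{1,2,\dots,\infty\}.$$

In the proofs we write $u,\varepsilon$ for $\alpha u,\alpha\varepsilon$, and we set $\lambda:=1/\alpha$, $\mu:=\varepsilon/u$. Let $\Phi$ be the fundamental matrix of the linear system for $z$, and $\bar z$ the solution with $u=0$ and $\bar z(0)=0$. Writing $z=\bar z+\Phi w$, we get

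$$\dot w=\lambda b(t)u,\qquad u-\mu=q=Q_w(t):=g(t)+\ell(t)w,\qquad u\mu=\varepsilon. \tag{2}$$

Here $b=\Phi^{-1}(B,0)$, $\ell=-(0,B^\top)\Phi$ and $g$ are analytic and independent of $\omega$, and $\ell(t)\ne0$. Set $K(t,s):=\ell(t)b(s)$.

**Lemma 1 (Order of the kernel).** *If $r=\infty$, then $K\equiv0$. Otherwise $K(t,s)=(t-s)^{2r-1}\kappa(t,s)$, where $\kappa$ is analytic and $\kappa(t,t)\not\equiv0$.*

*Proof.* Let $\Psi$ be the transition matrix of $A$. Then

$$K(t,s)=\int_s^tB_t^\top\Psi(\sigma,t)^\top C_\sigma\Psi(\sigma,s)B_s\,d\sigma,\qquad \Psi(\sigma,s)B_s=\sum_{i\ge0}\frac{(\sigma-s)^i}{i!}B^i_\sigma,$$

the second formula holding for $s$ near $\sigma$. The terms with $i<r-1$ are annihilated by $C_\sigma$. Integrating the first remaining term gives

$$\kappa(t,t)=\frac{(-1)^{r-1}}{(2r-1)!}(B_t^{r-1})^\top C_tB_t^{r-1},$$

which does not vanish identically since $C\succeq0$. □

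Put $\varepsilon=e^{-\tau}$. We say that $f$ *has the expansion* $\hat f=\sum_jf_j(\tau)\varepsilon^j$ if each $f_j$ is a polynomial of degree at most $j$ and

$$f=\sum_{j\le N}f_j(\tau)\varepsilon^j+O(|\varepsilon|^{N+1/2})\quad\text{for all }N. \tag{3}$$

We require that $f$ be holomorphic, and that (3) hold, for bounded $\operatorname{Im}\tau$ and large $\operatorname{Re}\tau$, locally uniformly in any other complex variables.

Thus $\hat f$ is a formal series in $\varepsilon$ and $\varepsilon\log\varepsilon$, and it is unique. By the formulas of Taylor and Cauchy, expansions are compatible with composition, implicit functions and differentiation. Let $\|f_j\|$ be the sum of the norms of the coefficients of $f_j$. For $\sigma>0$, define the *type*

$$\operatorname{tp}_\sigma(\hat f):=\limsup_{j\to\infty}\big(\|f_j\|/(j!)^\sigma\big)^{1/j}.$$

Replacing $\varepsilon$ by $\alpha\varepsilon$ does not affect the finiteness or the vanishing of the type.

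More generally, consider a series $\sum f_j\varepsilon^j$ whose coefficients are holomorphic on a domain $U\subset\mathbb C^d$. It belongs to $\mathcal G_\sigma$ (resp. $\mathcal G^0_\sigma$) if

$$\limsup_j\big(\sup\nolimits_{\mathcal K}|f_j|/(j!)^\sigma\big)^{1/j}$$

is finite (resp. zero) for every compact $\mathcal K\subset U$. For expansions, $\tau\in\mathbb C$ is treated as one of the variables, independent of $\varepsilon$. This agrees with the definition of the type. Indeed, by Bernstein's inequality, a polynomial of degree $j$ bounded by $1$ on $[0,1]$ has coefficients at most $6^j$.

Throughout, $L$ denotes positive constants which may change from line to line.

**Lemma 2 (Gevrey calculus).** (i) *A series $f$ is in $\mathcal G_\sigma$ (resp. $\mathcal G_\sigma^0$) if and only if, locally in $U$ and for some (resp. every) $\Lambda>0$, the following holds. For large $N$ there are holomorphic functions $f^N$ on $|\varepsilon|\le\Lambda N^{-\sigma}$, bounded uniformly in $N$, which agree with $f$ up to order $N$. One may then take the partial sums for $f^N$, and they tend uniformly to $f_0$.*

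(ii) *Both classes contain the convergent series. They are stable under composition, implicit functions and differentiation in $U$.*

(iii) *Let $f\in\mathcal G_\sigma$. If $(|f_j|/(j!)^\sigma)^{1/j}\to0$ on a subset of $U\cap\mathbb R^d$ of positive Lebesgue measure, then $f\in\mathcal G^0_\sigma$ on all of $U$.*

*Proof.* (i) Sufficiency is Cauchy's estimate. Conversely, suppose that $|f_j|\le L\eta^j(j!)^\sigma$ and $\eta\Lambda\le1/2$. On the given disc, the majorants of the terms of degrees $1,\dots,N$ decrease with ratio at most $1/2$. Their sum is therefore $O(N^{-\sigma})$.

(ii) Apply each operation to the partial sums and use (i).

(iii) The functions $j^{-1}\log(|f_j|/(j!)^\sigma)$ are plurisubharmonic and locally uniformly bounded above. If they do not tend locally uniformly to $-\infty$, a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $v\not\equiv-\infty$ (see [10, Section 3.2]). Its upper limit equals $v$ outside a pluripolar set [4]. Hence the set where the sequence tends to $-\infty$ is pluripolar, and such a set meets $\mathbb R^d$ in a null set. □

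Finally, let $P_c=\mathrm{id}+O(c)$ be a holomorphic family of maps, and $P_c^*$ the operator of composition with $P_c$. The formula $P_c^\nu=\sum_l\binom\nu l(P_c^*-I)^l\,\mathrm{id}$ shows that the coefficient of $c^k$ in the iterate $P_c^\nu$ is a polynomial in $\nu$ of degree at most $k$. This defines the *formal iterates* for $\nu\in\mathbb C$. Identities between such polynomials need only be checked for $\nu\in\mathbb N$.

## 3 Analysis of the model problem

Let $r<\infty$. On the space of complex polynomials $Q(X)$ of degree at most $2r-1$, consider

$$\frac{dQ}{d\theta}=-c\,e^{i\theta}\cos\theta\,\frac{(X-x)^{2r-1}}{Q'(x)},\qquad Q(x)=\sin\theta. \tag{4}$$

The simple root $x$ is followed by continuity, starting near $0$ at $\theta=0$. Since the right-hand side vanishes at $X=x$, we have

$$dx=\frac{\cos\theta}{Q'(x)}\,d\theta,\qquad dQ=-c\,e^{i\theta}(X-x)^{2r-1}dx. \tag{5}$$

For $(Q,c)$ near $(X,0)$, let $I_+$ and $I_-$ be the flow maps from $\theta=0$ to $\pi$ and from $\pi$ to $2\pi$. They are conjugate under $Q(X)\mapsto-Q(-X)$. Set $P_c:=I_-\circ I_+$. By (5), $P_c=\mathrm{id}+cF+O(c^2)$, where

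$$F(Q)=-2\int_{\beta_-}^{\beta_+}(X-x)^{2r-1}\sqrt{1-Q(x)^2}\,dx,\qquad Q(\beta_\pm)=\pm1. \tag{6}$$

**Proposition 3 (Divergence of the model).** *The series $P_c^\nu(X)$ in powers of $c$, with variable $\nu\in\mathbb C$, does not belong to $\mathcal G_1^0$.*

### 3.1 Relative degree one

*Proof of Proposition 3 for $r=1$.* The slope $v=Q'$ satisfies $v^2=1-c\varpi(\theta)$, where $\varpi(\theta):=\theta+(e^{2i\theta}-1)/(2i)$. For $\nu\in\mathbb N$, the root of $P_c^\nu(X)$ is therefore

$$\int_0^{2\pi\nu}\frac{\cos\theta\,d\theta}{\sqrt{1-c\varpi}}=\sum_k4^{-k}\binom{2k}k a_k(\nu)c^k,\qquad a_k(\nu):=\int_0^{2\pi\nu}\varpi^k\cos\theta\,d\theta.$$

Since $\varpi(\theta+2\pi)=\varpi(\theta)+2\pi$, the polynomials interpolating the $a_k$ satisfy

$$\sum_ka_k(\nu)\frac{\zeta^k}{k!}=\frac{e^{2\pi\nu\zeta}-1}{e^{2\pi\zeta}-1}\int_0^{2\pi}e^{\zeta\varpi}\cos\theta\,d\theta.$$

At $\zeta=i$ the integral equals $\pi e^{-1/2}$. For $\nu=1/2$ the right-hand side thus has a pole at $i$, so that $\limsup|a_k(1/2)/k!|^{1/k}\ge1$. The root is a holomorphic function of $Q$, and Lemma 2(ii) concludes. □

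### 3.2 Higher relative degree

Let $r\ge2$. Substituting $\nu=s/c$ in $P_c^\nu(X)$ gives a formal series $\Gamma(s,c)=\sum\Gamma_{kl}c^ks^l=\sum\Gamma_k(s)c^k$ such that

$$\Gamma(s+c,c)=P_c(\Gamma(s,c)). \tag{7}$$

In particular $\Gamma_0'=F(\Gamma_0)$ and $\Gamma_0(0)=X$. We first show that type zero would propagate along this averaged orbit.

**Lemma 4 (Propagation).** *Let a formal series $\Gamma$ satisfy (7). Suppose that $P_c$ is holomorphic, with $|P_c(Q)-Q|\le L|c|$, for $|Q-\Gamma(0,0)|<3d$ and $|c|<d$. If $\Gamma(\nu c,c)\in\mathcal G^0_1$, then $\sum\Gamma_k(s)c^k$ belongs to $\mathcal G_1^0$ on the disc $|s|<d/(6eL)$.*

*Proof.* Fix $\Lambda$, and set $c_N:=\Lambda/N$ and $\nu_N:=d/(Lc_N)$. For large $N$, the partial sum of order $N$ of $\Gamma(\nu c,c)$ stays within $d$ of $\Gamma(0,0)$ when $\nu\in[0,1]$ and $|c|\le c_N$. After at most $\nu_N$ applications of $P_c$ it stays within $2d$.

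By (7) and Cauchy's estimate, the polynomial $\sum_{k+l=N}\Gamma_{kl}\nu^l$ is then bounded by $2d\,c_N^{-N}$ on $[0,\nu_N]$. Bernstein's inequality and $N^k\le k!\,e^N$ give

$$|\Gamma_{kl}|\le2d\,6^Nc_N^{-N}\nu_N^{-l}\le2d\,k!\,(6e/\Lambda)^k(6eL/d)^l,\qquad k+l=N.$$

Since $\Lambda$ is arbitrary, the result follows. □

**Lemma 5 (The averaged orbit).** *The orbit $\Gamma_0$ continues along a real interval $[0,S)$ with $S\le1$, and $P_c$ continues holomorphically near each point $(\Gamma_0(s),0)$. As $s\uparrow S$, the orbit tends to a real odd polynomial $Q_*$. For some $\beta_*>0$, this polynomial increases on $[0,\beta_*]$ and satisfies*

$$Q_*(\beta_*)=1,\qquad Q_*'(\beta_*)=0,\qquad Q_*''(\beta_*)<0.$$

*Proof.* Let $\mathcal D$ be the set of real odd polynomials whose coefficients of degree at least $3$ are nonpositive, and such that $\sup_{x>0}Q(x)>1$. These polynomials are concave for $x>0$. Hence $Q'>0$ on $[-\beta,\beta]$, where $\beta$ is the first positive root of $Q=1$. So $P_c$ is holomorphic near $(Q,0)$ for $Q\in\mathcal D$.

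By (6), $F(Q)$ is odd and all its coefficients of odd degree are negative. The coefficients of $\Gamma_0(s)$ therefore decrease, and $\Gamma_0(s)(x)\le x$ for $x\ge0$. The leading coefficient of $F$ is then at most $-2\int_{-1}^1\sqrt{1-x^2}\,dx=-\pi$. Thus

$$\Gamma_0(s)(x)\le x-\pi sx^{2r-1},\qquad x\ge0.$$

This shows that the maximal time $S$ of existence in $\mathcal D$ is at most $1$. It also shows that $\beta$, and hence $F(\Gamma_0)$, stay bounded as $s\uparrow S$. So the limit $Q_*$ exists and $\sup_{x>0}Q_*\ge1$. By maximality the supremum equals $1$. Finally $Q_*''<0$ for $x>0$. □

For $Q$ near $Q_*$, let $x_\pm$ be its critical points near $\pm\beta_*$, and set $E_\pm(Q):=\pm Q(x_\pm)-1$. Let $F_*$ be the value of (6) at $Q_*$. Then

$$dE_\pm(Q_*)F_*=F_*(\beta_*)=:-\gamma<0. \tag{8}$$

The next lemma describes the two half-turns near $Q_*$. It is proved in the Appendix.

**Lemma 6 (Half-turns near the separatrix).** *There is $m_0>0$ with the following property. Write $E=E_\pm(Q)$. The map $I_\pm(Q)=Q+cF_\pm(Q,c)$ continues holomorphically to the set of $(Q,c)$ near $(Q_*,0)$ such that*

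$$|E|>m_0|c|,\qquad-5\pi/4<\arg E<\pi/4.$$

*On this set, with $D$ denoting differentiation in $Q$:*

(i) *$F_\pm(Q,c)=F_\pm(Q,0)+O(|c\log|E||)$, and $F_\pm(Q,0)$ has a limit as $Q\to Q_*$. The two limits add up to $F_*$.*

(ii) *$DF_\pm=O(|\log|E||)$ and $D^2F_\pm=O(|E|^{-1})$.*

(iii) *We have*

$$D^3F_\pm=-\frac{Y_\pm(\bar Q)\,dE_\pm(\bar Q)^{\otimes3}}{E_\pm(\bar Q)^2}+O(|E|^{-7/4}).$$

*Here $\bar Q=Q+c(\Delta_\pm+o(1))$ as $(Q,c)\to(Q_*,0)$, with $\Delta_\pm$ constant. The function $Y_\pm$ is holomorphic near $Q_*$, and $Y_\pm(Q_*)$ is a nonzero multiple of $(X\mp\beta_*)^{2r-1}$.*

*Proof of Proposition 3 for $r\ge2$.* Suppose that $P_c^\nu(X)\in\mathcal G^0_1$. We follow an orbit past the separatrix and estimate its third derivative in two ways.

(An almost invariant curve). For small $\eta>0$ consider the sector

$$U:=\{0<|s-S|<\eta,\ -9\pi/8<\arg(S-s)<\pi/8\}.$$

Continue $\Gamma_0$ from the real axis along circles centered at $S$. As long as it remains in the domain of Lemma 6, part (i) and (8) give

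$$\Gamma_0(s)=Q_*+(s-S)(F_*+o(1)),\qquad E_\pm(\Gamma_0(s))=\gamma(S-s)(1+o(1)), \tag{9}$$

where $o(1)$ is small with $\eta$. These relations prevent it from leaving that domain. So $\Gamma_0$ extends to $U$, and (9) holds there.

Apply Lemma 4 along chains of discs, first on $[0,S)$ and then in $U$. At each new center $s_1$, its hypothesis for $\Gamma(s_1+\nu c,c)$ follows from Lemma 2(ii). We obtain $\Gamma\in\mathcal G_1^0$ on $U$.

Let now $c>0$, and truncate $\Gamma$ at order $N'=\lceil\Lambda/c\rceil$. As a function of the complex parameter, the defect in (7) is bounded on the disc of radius $3\Lambda/N'$ and vanishes to order $N'+1$. At $c$ it is therefore $O(e^{-\Lambda/c})$. The truncation equals $\Gamma_0+c\Gamma_1+O(c^2)$, with a constant depending on $\Lambda$.

Letting $\Lambda$ grow slowly as $c\downarrow0$, we obtain holomorphic curves $\tilde\Gamma$ such that, on any prescribed compact subset of $U$,

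$$\tilde\Gamma=\Gamma_0+O(c),\qquad|\tilde\Gamma(s+c)-P_c(\tilde\Gamma(s))|\le e^{-\Lambda(c)/c},\qquad\Lambda(c)\to\infty. \tag{10}$$

(An exact orbit). Let $m$ be a large constant and $N:=\lfloor\eta/c\rfloor$. Let $D_c$ be the closed disc with center $S-\eta/2+i\eta/4$ and radius $\eta/4-mc$. For $s\in D_c$, put $Q_0(s):=\tilde\Gamma(s)$, and define $Q_1,\dots,Q_{2N}$ by applying $I_+$ and $I_-$ alternately. Set $d_j:=|s+jc/2-S|\ge mc$. We claim that this orbit is well defined, and that

$$|Q_j(s)-\Gamma_0(s+jc/2)|\le L_0c, \tag{11}$$

with $L_0$ independent of $m$.

Suppose that (11) holds up to some index, with $m$ large compared with $L_0$. By (9), Lemma 6 applies at the next step, with $|E_\pm|$ comparable to $d_j$. Over a full turn, the error is multiplied by at most $1+Lc|\log d_j|$ and increased by at most $Lc^2|\log d_j|$. Since $\sum_jc|\log d_j|\le L$, the discrete Gronwall lemma closes the induction.

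The same sum shows that all products of consecutive matrices $I+cDF_\pm(Q_j,c)$ are bounded, together with their inverses. Moreover $\sum c/d_j=O(|\log c|)$ and $\sum c/d_j^2=O(1/c)$. Differentiating the recursion with respect to $s$ gives, uniformly on $D_c$,

$$Q_j'=O(1),\qquad Q_j''=O(|\log c|),\qquad Q_j'''=O(1/c),$$

$$Q_{2N}'''=c\sum_{j<2N}\mathcal P_j\,D^3F_\pm(Q_j,c)[Q_j',Q_j',Q_j']+O(\log^2c). \tag{12}$$

Here the sign is $+$ for even $j$, and $\mathcal P_j$ is the product of the matrices of index greater than $j$.

(The third derivative is large). Evaluate at $s_c:=S-\eta/2+2imc$. Let $j_c$ be an even integer nearest to $\eta/c$, so that $d_{j_c}=O(c)$. Along a sequence $c\downarrow0$ we may assume that $\mathcal P_{j_c}\to\mathcal P$, with $\mathcal P$ invertible, and that $Q'_{j_c}\to W$. The limits are unchanged if $j_c$ is shifted by a fixed integer.

Cauchy's estimate applied to (11) gives $|W-F_*|\le L_0/m$. Hence $dE_\pm(Q_*)W\ne0$ for large $m$.

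For $j-j_c$ bounded we have $Q_{j+2}-Q_j=c(F_*+o(1))$. By (8), after a further extraction, for every fixed $l\in\mathbb Z$,

$$c^{-1}E_+(\bar Q_{j_c+2l})\to\gamma(\zeta_+-l),\qquad c^{-1}E_-(\bar Q_{j_c+2l+1})\to\gamma(\zeta_--l).$$

The numbers $\zeta_\pm$ are not integers, because $|E_\pm(\bar Q_j)|\ge c$ for large $m$.

Multiply (12) by $c$. The terms of the sum are bounded by $L(1+|j-j_c|)^{-2}$, and the remainders in Lemma 6(iii) contribute $O(c^{1/4})$. Dominated convergence and the identity $\sum_l(\zeta-l)^{-2}=\pi^2/\sin^2\pi\zeta$ yield

$$cQ_{2N}'''(s_c)\longrightarrow-\frac{\pi^2}{\gamma^2}\,\mathcal P\sum_\pm\frac{(dE_\pm(Q_*)W)^3}{\sin^2\pi\zeta_\pm}\,Y_\pm(Q_*). \tag{13}$$

This limit is nonzero, since $Y_+(Q_*)$ and $Y_-(Q_*)$ are linearly independent.

(The third derivative is small). Set $\delta(s):=Q_{2N}(s)-\tilde\Gamma(s+Nc)$. The discs $D_c+Nc$ stay in a compact subset of $U$. So $\tilde\Gamma'''(s+Nc)$ is bounded, and $c\delta'''=O(1)$ on $D_c$.

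On the concentric disc of radius $\eta/8$, the whole orbit stays away from the separatrix, and $P_c$ has Lipschitz constant $1+O(c)$ along it. By (10), $\delta=O(c^{-1}e^{-\Lambda(c)/c})$ there. Hence $c\delta'''=O(e^{-\Lambda(c)/c})$ on the concentric disc of radius $\eta/16$.

The point $s_c$ is at distance $mc$ from the boundary of $D_c$. Hadamard's three circles theorem therefore gives $c\delta'''(s_c)=O(e^{-\Lambda(c)/L})$, which tends to zero. This contradicts (13). □

## 4 Main results

Fix $\bar\omega\in\Omega$ and a junction $\bar t$, and let $\bar w$ be the value of $w$ at $\bar t$ for $\varepsilon=0$. For $(q,w)$ near $(0,\bar w)$, the equation $Q_w(t)=q$ has a holomorphic solution $t(q,w)$. Set

$$G(q,w):=b(t(q,w))\,\partial_qt(q,w).$$

Since $K(t,t)=0$, we have $\dot q=Q_w'(t)$ along (2), and hence $dw/dq=\lambda uG$. Take $\log u$ as a new time. Then (2) becomes

$$u'=u,\qquad\mu'=-\mu,\qquad w'=V(u,\mu,w):=\lambda u(u+\mu)G(u-\mu,w). \tag{14}$$

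Fix a small ball around $\bar w$ and a disc around $\bar\lambda=1/\bar\alpha$, and then a small $h>0$. The maps used below move $w$ by $O(h^2)$, so they can be composed on slightly smaller balls.

For $0<\rho\le h$, let $\mathcal T_\rho(\tau)$ be the map in $w$ given by the flow of (14) from $(u,\mu)=(\varepsilon/\rho,\rho)$ to $(\rho,\varepsilon/\rho)$. The elapsed time is $\tau_\rho:=\tau+2\log\rho$. We call $\mathcal T:=\mathcal T_h$ the *transition map*.

For $|\varepsilon|\le\rho^2$, consider also the flow from $\mu=h$ to a point of the circle $|\mu|=\rho$, run first in real time and then in imaginary time of modulus at most $\pi$. It is holomorphic in $(\varepsilon,w,\lambda)$ and moves $w$ by $O(h^2)$, uniformly in $\rho$. The same holds with $u$ in place of $\mu$. We call these maps the *outer flows*.

We regard $G(q)$ and $V(u,\mu)$ as derivations acting on functions of $w$.

**Lemma 7 (Products of the vector fields).** *If $r<\infty$ and $|q_1|,\dots,|q_k|\le\rho$, with $\rho$ small, then*

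$$|G(q_1)\cdots G(q_k)\,\mathrm{id}|\le k!\,L^k\rho^{(2r-2)(k-1)}.$$

*If $r=\infty$, the product vanishes for $k\ge2$.*

*Proof.* Differentiating $Q_w(t(q,w))=q$ gives

$$G(q_1)\,t(q)=-K(t(q),t(q_1))\,t'(q)\,t'(q_1). \tag{15}$$

This settles the case $r=\infty$.

Otherwise write $t(q)=\sum t_iq^i$ and $G(q)=\sum G_jq^j$. Consider polynomials in $t_1,t_2,\dots$ with coefficients holomorphic in $t_0$, and give $t_i$ the weight $i$. Then $G_j\mathrm{id}$ has weight $j+1$, and its monomials have degree at least $1$. By (15) and Lemma 1, $G_j$ raises the weight by $j+2$ and the degree by at least $2r$.

Thus $G_{j_1}\cdots G_{j_k}\mathrm{id}$ has weight $\sum j_i+2k-1$, and its monomials have degree at least $2r(k-1)+1$. The degree cannot exceed the weight. So this expression vanishes unless $\sum j_i\ge(2r-2)(k-1)$.

On a fixed polydisc, Cauchy's estimates on $k$ nested balls bound the product by $k!L^k$. The Schwarz lemma in $(q_1,\dots,q_k)$ gives the result. □

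**Proposition 8 (Expansion of the transition map).** *The map $\mathcal T$ has an expansion $\hat{\mathcal T}$, which belongs to $\mathcal G_{1/r}$ if $r<\infty$. If $r=\infty$, then $\mathcal T$ is holomorphic in $(\varepsilon,\varepsilon\tau,w,\lambda)$ near $\varepsilon=\varepsilon\tau=0$.*

*Proof.* We use the chronological series (see [3, Chapter 2])

$$\mathcal T_\rho=\mathrm{id}+\sum_{k\ge1}\int_{0<\vartheta_1<\dots<\vartheta_k<\tau_\rho}V(u_1,\mu_1)\cdots V(u_k,\mu_k)\,\mathrm{id}\;d\vartheta,$$

where $u_l=\rho e^{\vartheta_l-\tau_\rho}$ and $\mu_l=\rho e^{-\vartheta_l}$. For $|\arg\tau_\rho|\le\pi/8$ we integrate along the segment. The series converges because $V$ contains the factor $u$, whose modulus has integral $O(\rho)$.

Expand the integrand in monomials $\prod_l(u_l/\rho)^{a_l}(\mu_l/\rho)^{b_l}$, noting that $a_l\ge1$. If $r=\infty$, only $k=1$ occurs. With $\varepsilon_1=\varepsilon/h^2$, the integral of a monomial is then $(\varepsilon_1^b-\varepsilon_1^a)/(a-b)$ or $\varepsilon_1^a\tau_h$. The last assertion follows.

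Let $r<\infty$. By Lemma 7, the coefficients of the monomials with $k$ factors have total modulus at most $k!L^k\rho^{2+2r(k-1)}$. The integral of one monomial is a convolution of $k+1$ exponentials, equal to

$$\frac1{2\pi i}\oint\frac{e^{\zeta\tau_\rho}\,d\zeta}{\prod_{i=0}^k(\zeta+n_i)},\qquad n_i:=\sum_{l\le i}a_l+\sum_{l>i}b_l\ \ge i. \tag{16}$$

Let $\mathcal R(\zeta)$ be the sum of these rational functions, weighted by their coefficients, over all $k$ and all monomials.

Suppose that $\zeta$ lies on the circle $|\zeta+j|=1/2$, or on one of the two rays leaving $-j-1/2$ with angles $\pm3\pi/4$. Then $|\zeta+n_i|\ge\max(1,i-j)/3$. Since $k!/(k-j)_+!\le2^k\min(j,k)!$, we get

$$|\mathcal R(\zeta)|\le L\rho^2\sum_{k\ge1}(L\rho^{2r})^{k-1}\min(j,k)!. \tag{17}$$

This is finite for every $j$ if $h$ is small. In (16), replace the contour by the circles of index $j\le N$ and the rays of index $N$. We obtain (3) for $\mathcal T_\rho-\mathrm{id}$, the coefficient of $\varepsilon^j$ being

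$$\frac{\rho^{-2j}}{2\pi i}\oint_{|\zeta+j|=1/2}e^{(\zeta+j)\tau_\rho}\mathcal R(\zeta)\,d\zeta. \tag{18}$$

As $n_i\ge i$, the pole at $-j$ has order at most $j+1$. So (18) is a polynomial in $\tau$ of degree at most $j$.

Given a large $N$, choose now $\rho$ so that $LN\rho^{2r}=1/2$, with $L$ as in (17). For $j\le N$ we have $\min(j,k)!\le N^{k-1}$, and (17) is $O(\rho^2)$. Hence (18) is $O(\rho^{1-2j})$ for bounded $\tau$. The partial sum of order $N$ of $\hat{\mathcal T}_\rho$ is therefore $\mathrm{id}+O(\rho)$ on $|\varepsilon|\le\rho^2/2$.

Composing this sum with the two outer flows gives a bounded holomorphic map which agrees with $\hat{\mathcal T}$ up to order $N$. Since $\rho^2$ is proportional to $N^{-1/r}$, Lemma 2(i) applies. □

**Theorem 9 (Expansion and upper bound).** *Let the standing assumption hold, let $\omega\in\Omega$, and let $t$ belong to an arc. Then $z_\varepsilon(t)$ has an expansion*

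$$\hat z(t)=\sum_{j\ge0}z_j\big(t,\log(1/\varepsilon)\big)\,\varepsilon^j,\qquad\deg z_j(t,\cdot)\le j.$$

(i) *If $r=\infty$, or if there is no junction, then $z_\varepsilon(t)$ is a holomorphic function of $(\varepsilon,\varepsilon\log\varepsilon)$ near the origin.*

(ii) *If $r<\infty$, then $\operatorname{tp}_{1/r}(\hat z(t))<\infty$. More precisely, $\hat z(t)\in\mathcal G_{1/r}$ on a complex neighborhood of $\omega$.*

*Proof.* Away from $q=0$, the control $u=(q+\sqrt{q^2+4\varepsilon})/2$ is holomorphic in $(q,\varepsilon)$ near $\varepsilon=0$. The sections $\mu=h$ and $u=h$ are crossed transversally. So the flow of (2) from time $0$ to any time in an arc is a finite composition of holomorphic maps and of maps $\mathcal T^{\pm1}$.

It remains to solve $p(T)-My(T)=\xi$ for $p(0)$. At $\varepsilon=0$, the linearized system satisfies

$$\frac d{dt}(\delta p^\top\delta y)=-\delta y^\top C\delta y-\lambda\,\mathbf 1_{\{q_0>0\}}\,\delta q^2.$$

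If $\delta y(0)=0$ and $\delta p(T)=M\delta y(T)$, integration gives $\mathbf 1_{\{q_0>0\}}\delta q=0$. Hence $\delta y=0$, and then $\delta p=0$. The shooting equation is thus nondegenerate (compare [1, Lemma 12]). The implicit function theorem, Proposition 8 and Lemma 2(ii) give all the assertions. □

For the lower bound we recover the model of Section 3 from the transition map.

**Proposition 10 (Divergence of the transition map).** *If $r<\infty$, then $\hat{\mathcal T}$ does not belong to $\mathcal G^0_{1/r}$ near any real point $(w,\lambda)$ of its domain.*

*Proof.* Suppose the contrary. By Lemma 2(iii), $\hat{\mathcal T}\in\mathcal G^0_{1/r}$ on its whole domain.

(Monodromy). For $|u|,|\mu|\le h$, let $\mathcal M(u,\mu)$ be the map in $w$ given by the flow of (14) in time $2\pi i$. It is the identity when $u=0$, so it has formal iterates

$$\mathcal M^\nu=\sum_{a,b}\mathcal M_{ab}(\nu,w,\lambda)\,u^a\mu^b.$$

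Since $V$ depends on $\lambda$ only through the factor $\lambda u$, each $\mathcal M_{ab}$ is a polynomial in $\lambda$ of degree at most $a$.

For $\nu\in\mathbb N$, the group property of the flow gives $\mathcal T(\tau+2\pi i\nu)=\mathcal T(\tau)\circ\mathcal M(\varepsilon/h,h)^\nu$. Passing to expansions, we get for all $\nu\in\mathbb C$

$$\mathcal M(\varepsilon/h,h)^\nu=\hat{\mathcal T}(0)^{-1}\circ\hat{\mathcal T}(2\pi i\nu)\in\mathcal G^0_{1/r}.$$

Fix $\Lambda$ and put $\rho^2=\Lambda N^{-1/r}$. For $|\mu|=\rho$ and $|u|\le\rho$, an outer flow conjugates $\mathcal M(u\mu/h,h)$ to $\mathcal M(u,\mu)$. Conjugate the partial sum of order $N$ of the series above by this flow. For large $N$ the result is bounded, and it agrees with $\mathcal M^\nu$ up to order $N$ in $u$. Cauchy's estimates give $|\mathcal M_{ab}|\le L\rho^{-N}$ for $a+b=N$.

Let $\mathcal M^k_{ab}$ be the coefficient of $\lambda^k$ in $\mathcal M_{ab}$. Passing from a bound on the disc of $\lambda$ to a bound on the coefficients costs a factor $L^N$. Since $\Lambda$ is arbitrary, for every $\eta>0$ and bounded $\nu$,

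$$|\mathcal M^k_{ab}|\le L_\eta\,\eta^NN^{N/(2r)},\qquad N=a+b\ge1. \tag{19}$$

(Scaling). The function $t(0,w)$ is not constant, because $\ell\neq0$. By Lemma 1 we can choose an initial point $w$ near $\bar w$ such that, with $t_0=t(0,w)$, the number $\kappa_0:=\kappa(t_0,t_0)$ is nonzero. Put $v:=Q_w'(t_0)$. Along the solution of (14) starting from this point, set

$$(u,\mu)=\frac\rho{2i}(e^{i\theta},e^{-i\theta}),\qquad Q(X):=\frac1\rho\,Q_{w(\theta)}\Big(t_0+\frac{\rho X}v\Big),\qquad c:=\frac i2\,\kappa_0\lambda\Big(\frac\rho v\Big)^{2r}.$$

By Lemma 1, $Q$ satisfies (4) with its right-hand side multiplied by

$$\kappa(t_0+\rho X/v,\ t_0+\rho x/v)/\kappa_0.$$

Regard this as a differential equation in the space of bounded holomorphic functions on $|X|<2$. The equation and its initial value are holomorphic in $(\rho,c)$, taken as independent variables. At $\rho=0$ they reduce to (4) and $Q=X$.

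Let $\Pi_k(\nu)$ be the coefficient of $c^k$ in $P_c^\nu(X)$. For $\nu\in\mathbb N$ and $k\ge1$, compute the coefficient of $\lambda^k\rho^{2rk}$ in $Q$ at $\theta=2\pi\nu$ in two ways:

$$\Big(\frac{i\kappa_0}{2v^{2r}}\Big)^k\Pi_k(\nu)=\sum_{a+b+l=2rk+1}\frac{(X/v)^l}{(2i)^{a+b}\,l!}\,\ell^{(l)}(t_0)\,\mathcal M^k_{ab}(\nu,w).$$

Both sides are polynomials in $\nu$, so the identity holds for all $\nu$.

The right-hand side of (19) is log-convex in $N$. Its maximum over $1\le N\le2rk+1$ is therefore attained at an endpoint. It follows that $|\Pi_k(\nu)|\le L_\eta L^k(1+\eta^{2rk}k!)$ for every $\eta$, with $L$ independent of $\eta$. Thus $P_c^\nu(X)\in\mathcal G_1^0$, contrary to Proposition 3. □

**Theorem 11 (Exact rate of divergence).** *Let the standing assumption hold and let $r<\infty$. For almost every $\omega\in\Omega$, each junction has an adjacent arc at every point $t$ of which*

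$$0<\limsup_{j\to\infty}\left(\frac{\|z_j(t,\cdot)\|}{(j!)^{1/r}}\right)^{1/j}<\infty.$$

*At such a point, $z_\varepsilon(t)$ is not a holomorphic function of $(\varepsilon,\varepsilon\log\varepsilon)$ near the origin, and the terms of $\hat z(t)$ are unbounded for almost every $\varepsilon>0$.*

*Proof.* Finiteness is Theorem 9. Two times in the same arc are related by a holomorphic flow. By Lemma 2(ii), the type therefore vanishes either everywhere or nowhere on an arc.

Since $\Omega$ is covered by countably many small neighborhoods, it suffices to work near $\bar\omega$ and at one junction $\bar t$. Choose times $t_-<\bar t<t_+$ in the adjacent arcs. Suppose that both $\hat z(t_-)$ and $\hat z(t_+)$ have type zero on a set of parameters of positive measure. By Lemma 2(iii), they belong to $\mathcal G^0_{1/r}$ on a complex neighborhood of $\bar\omega$.

The same is then true of the expansions $\hat w_1$ and $\hat w_2$ of $w$ on the sections $\mu=h$ and $u=h$. These satisfy $\hat w_2=\hat{\mathcal T}\circ\hat w_1$. At $\varepsilon=0$, the map $(x_0,\xi)\mapsto w_1$ is locally invertible, by the proof of Theorem 9. Lemma 2(ii) gives $\hat{\mathcal T}\in\mathcal G^0_{1/r}$ near a real point, which contradicts Proposition 10.

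A holomorphic function of $(\varepsilon,\varepsilon\log\varepsilon)$ would have type zero. The last assertion follows from Lemma 2(iii), applied for fixed $\omega$ in the single variable $\tau$. □

The result extends to the cost along the central path, whose error is estimated in [1, Theorem 17].

**Corollary 12 (Expansion of the cost).** *Let the standing assumption hold and let $r<\infty$. For every $\omega\in\Omega$, the cost $J_0(u_\varepsilon)$ has an expansion with $\operatorname{tp}_{1/r}<\infty$. This type is positive for almost every $\omega\in\Omega$ with exactly one junction.*

*Proof.* We return to the original $u$ and $\varepsilon$. Write $J_0(u)=J_0(0)+\langle f,u\rangle+\frac12\langle Hu,u\rangle$. Optimality gives $Hu_\varepsilon+f=\varepsilon/u_\varepsilon$, and so

$$J_0(u_\varepsilon)=J_0(0)+\tfrac12\varepsilon T+\tfrac12\langle f,u_\varepsilon\rangle.$$

Here $f=-g-\ell w^*$, where $w^*$ corresponds to the zero control and is affine in $(x_0,\xi)$. Append $\lambda\int gu$ and $\lambda\int\ell^\top u$ to $w$ in (2). This leaves $K$ unchanged, so the proof of Theorem 9 gives an expansion of the cost in $\mathcal G_{1/r}$.

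By the envelope theorem, $J_0(u_\varepsilon)=(1-\varepsilon\partial_\varepsilon)\min J_\varepsilon$ and $\nabla_{(x_0,\xi)}\min J_\varepsilon=(p_\varepsilon(0),y_\varepsilon(T))$. Hence

$$\nabla_{(x_0,\xi)}J_0(u_\varepsilon)=(1-\varepsilon\partial_\varepsilon)\big(p_\varepsilon(0),y_\varepsilon(T)\big).$$

On the coefficient of $\varepsilon^j$, the operator $1-\varepsilon\partial_\varepsilon$ acts as $1-j+\partial_\tau$. For $j\ge2$, its inverse on polynomials of degree at most $j$ is $-\sum_{l\le j}(j-1)^{-l-1}\partial_\tau^l$. The norm of this inverse is bounded uniformly in $j$.

Suppose that the cost has type zero on a set of parameters of positive measure with one junction. By Lemma 2, both $\hat z(0)$ and $\hat z(T)$ then have type zero on an open set of such parameters. Since there are only two arcs, this contradicts Theorem 11. □

**Remark.** We do not know whether the exceptional null sets are empty. Vector controls and nontransversal junctions are not covered by these results.

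## 5 Examples

### 5.1 Terminal cost only

If $C\equiv0$, then $r=\infty$. For every $\omega\in\Omega$ and every $M$, the expansion converges on all arcs, whatever the number of junctions.

### 5.2 The single integrator

Consider $\dot y=u$, $u\ge0$, with the cost

$$\tfrac12\int_0^T(\alpha u^2+y^2)\,dt+\xi y(T).$$

Here $r=1$, $\dot q=y$ and $\ddot q=u$. Suppose that

$$x_0>0,\qquad0<-\xi<x_0\sqrt\alpha\,\sinh(T/\sqrt\alpha).$$

Then there is exactly one junction $\bar t$, given by $x_0\sqrt\alpha\sinh((T-\bar t)/\sqrt\alpha)=-\xi$, and $\dot q_0(\bar t)=x_0\neq0$. For almost all these parameters, the coefficients of $J_0(u_\varepsilon)$ grow like $j!$ along a subsequence, up to a geometric factor.

### 5.3 Chains of integrators

Consider $y^{(r)}=u$, $u\ge0$, with the same running cost and a linear terminal cost in $(y,\dots,y^{(r-1)})$. The relative degree is $r$, and $q^{(2r)}=(-1)^{r-1}u$.

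The derivatives $q,\dots,q^{(2r-1)}$ are linear coordinates for $z$. Give them, at a time $\bar t$ close to $T$, the values of the derivatives of $t-\bar t$. The resulting extremal has $q=t-\bar t$ before $\bar t$ and $q>0$ on $(\bar t,T]$. Its boundary values define a parameter with exactly one transversal junction, and so these parameters form a nonempty open set. By Corollary 12, every rate $(j!)^{1/r}$ occurs for a problem with constant coefficients.

## 6 Appendix: Proof of Lemma 6

By symmetry it suffices to treat $I_+$, and we omit the index. We parametrize a half-turn by its value $\bar Q$ at $\theta=\pi/2$. Let $\bar Q$ be near $Q_*$, with $E=E(\bar Q)$ in the larger sector $-3\pi/2<\arg E<\pi/2$. Put $k_*:=-Q_*''(\beta_*)/2>0$.

By the Morse lemma with parameters, $\bar Q(x)=1+E-\chi^2$ near $\beta_*$. Here $\chi$ is holomorphic in $(x,\bar Q)$, and $\partial_x\chi$ is close to $-\sqrt{k_*}$. Let $\beta$ be the root of $\bar Q=1$ given by $\chi=\sqrt E$. Then

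$$v:=\bar Q'(\beta)=2\sqrt{k_*E}\,(1+o(1)),$$

so that $|\arg v|<4\pi/5$. The numbers $\beta,v,\bar Q''(\beta),\dots,\bar Q^{(2r-1)}(\beta)$ determine $\bar Q$. Their differentials with respect to $\bar Q$ are $O(|E|^{-1/2})$.

(The two quarter-turns). Use $x=\beta-h$ as the independent variable in (5), where $0\le h\le h_0$ and $h_0$ is small and fixed. Write

$$1-\bar Q(\beta-h)=vh+h^2k(h),\qquad1-\sin\theta=vh+h^2f(h).$$

Then (5) amounts to

$$f(h)=k(h)+\frac c{h^2}\int_0^h(h-h')^{2r-1}e^{i\theta(h')}dh',\qquad e^{i\theta}=i\sin\theta\pm\sqrt{h(v+hf)(1+\sin\theta)}.$$

The sign $+$ leads towards $\theta=0$, and the sign $-$ towards $\theta=\pi$.

For $f$ close to $k_*$ in $C[0,h_0]$, we have $|v+hf|\ge(|v|+h)/L$. The square root is therefore holomorphic, with bounded first derivatives in $v$ and $f$. For small $|c|$, independently of $E$, the equation is a contraction. Its solution is holomorphic in $c$ and in the coordinates $\beta,v,\bar Q''(\beta),\dots$, with bounded first derivatives.

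From $h=h_0$ to $\theta=0$ or $\pi$, equation (4) is regular, because $Q_*'>0$ on $[0,\beta_*-h_0]$. Hence the values of $Q$ at $\theta=0$ and $\theta=\pi$ are $\bar Q+cH^+(\bar Q,c)$ and $\bar Q+cH^-(\bar Q,c)$, where $H^\pm$ are bounded and holomorphic, and

$$DH^\pm=O(|E|^{-1/2}). \tag{20}$$

For $\bar Q\in\mathcal D$ and $c$ small enough, this construction agrees with the flow of (4) along real $\theta$. It therefore gives the analytic continuation of that flow.

(The first order term). Let $x^0$ be the root of $\bar Q$ near $0$. Then

$$H^\pm(\bar Q,0)=\int_{x^0}^\beta(X-x)^{2r-1}\Big(i\bar Q\pm\sqrt{1-\bar Q^2}\Big)dx,$$

and both functions have limits at $Q_*$. Set $\tilde F:=H^--H^+$. Up to a holomorphic term, $\tilde F(\bar Q,0)$ equals

$$\int_{\sqrt E}^{\chi_1}\Theta(\chi,\bar Q)\sqrt{\chi^2-E}\,d\chi,\qquad\Theta(0,Q_*)=-2\sqrt{2/k_*}\,(X-\beta_*)^{2r-1},$$

with $\chi_1>0$ fixed and $\Theta$ holomorphic.

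When $E$ turns once around $0$, this integral changes by

$$\pm iE\int_{-1}^1\Theta(\varsigma\sqrt E,\bar Q)\sqrt{1-\varsigma^2}\,d\varsigma=:2\pi i\,E\,Y(\bar Q).$$

The function $Y$ is even in $\sqrt E$, hence holomorphic, and $Y(Q_*)=\pm\Theta(0,Q_*)/4$. Subtracting $YE\log E$ leaves a bounded single-valued function. Therefore

$$\tilde F(\bar Q,0)=Z(\bar Q)+Y(\bar Q)\,E\log E,\qquad Z\text{ holomorphic near }Q_*. \tag{21}$$

(The remainder). By (20) and Cauchy's estimate in $c$, the function $\tilde F(\cdot,c)-\tilde F(\cdot,0)$ is $O(|c|)$ and has differential $O(|c||E|^{-1/2})$. In a smaller sector, Cauchy's estimates on balls of radius proportional to $|E|$ bound its derivatives of order $l=1,2,3$ by $L|c||E|^{1/2-l}$.

Finally, let $Q$ be as in Lemma 6, with $m_0$ large. By (20), the equation $\bar Q=Q-cH^+(\bar Q,c)$ is a contraction on a ball of radius $L|c|$ around $Q$, and $E(\bar Q)$ is comparable to $E(Q)$. Its solution satisfies

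$$\bar Q=Q+c(\Delta+o(1)),\qquad D^l(\bar Q-Q)=O(|c||E|^{1/2-l}),\quad l=1,2,3,$$

where $-\Delta$ is the limit of $H^+(\cdot,0)$ at $Q_*$. The half-turn is $I_+(Q)=Q+c\tilde F(\bar Q,c)$.

Assertions (i) and (ii) follow from (21), the chain rule and $|c|\le|E|$. In the third derivative, the term $(E\log E)'''=-E^{-2}$ gives the expression displayed in (iii). All the other terms are $O(|E|^{-3/2}|\log|E||)$, hence $O(|E|^{-7/4})$. □
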